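# What the Drawn Action Is Worth: A Cube-Root Law for Target-Covered Off-Policy Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

A covered target policy can be evaluated at the parametric rate from an unknown logger's trajectories when every replacement policy has linear action values. A replacement policy sees the logger's drawn action before deciding whether to exchange it for a target action. We ask what is lost if only switching policies, which decide before the draw, are realized. The loss is one power of accuracy. For small error $\varepsilon$ and horizons $H$ at least logarithmic in $1/\varepsilon$, the minimax number of trajectories is $\tilde\Theta(CH^4/\varepsilon^3)$, where $C$ is the target's coverage coefficient. The upper bound is attained in polynomial time, requires no norm bounds, and has a leading term free of the feature dimension. The lower bound uses three features and four actions, and excludes the parametric rate already at horizon eight. Knowing the logger restores the $\varepsilon^{-2}$ rate, whereas recording the probability of each logged action does not.

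## 1 Introduction

Off-policy evaluation (OPE) predicts a target policy's return from trajectories collected by another policy, the logger. Coverage and realizability of the target's values can leave this problem exponentially hard (Jia et al., 2024), so positive results represent further policies. Tkachuk et al. (2026) assume that all policies are linearly realized and covered, and that the logger is known. *Safe to Switch* (Anonymous, 2026) requires coverage of the target alone and allows an unknown logger. It obtains the $\varepsilon^{-2}$ rate by realizing the *replacement policies*. These draw a logger action and exchange it for a target action with a probability that may depend on the action drawn.

That paper shows, through a three-action example, that its estimator needs this dependence. We ask whether the statistical problem needs it. Without it, one has *switching policies*, which choose between logger and target by looking only at the state. The difference in representation is large. Under a full-support logger, realizing all replacements forces realizability of every policy (Anonymous, 2026, Proposition E.2). Switching policies can still be realized by one feature while replacements need arbitrarily many.

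One might expect the smaller class either to preserve the parametric rate or to make evaluation intractable. Instead, the optimal error decays as the cube root of the sample size. An estimator can remain stable by occasionally deferring to the logged action, but without knowing the logger it cannot remove the resulting bias.

We make three contributions. **1) An efficient estimator.** Under switch realizability and target coverage, $O(CH^4\log(4/\delta)/\varepsilon^3)+\tilde O(CH^5d^2/\varepsilon^2)$ trajectories suffice with $d$ features and failure probability $\delta$ (Theorem 3.2). **2) A matching lower bound.** The leading term is necessary up to one logarithm, jointly in coverage, horizon, accuracy and confidence (Theorem 3.3). **3) The value of logger information.** A known logger brings the exponent back to two, while logged propensities leave it at three (Propositions 5.1 and 5.2).

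## 2 From replacement policies to switching policies

**Model and observations.** We use the model of Anonymous (2026). The MDP has finite state layers $\mathcal S_1,\dots,\mathcal S_{H+1}$, a finite action set $\mathcal A$, a fixed initial state and rewards in $[0,1]$. Given the past, the reward $R_h$ and the next state are independent, with laws determined by $X_h=(S_h,A_h)$. Write $q_h^\pi$ and $J(\pi)$ for the action values and return of a Markov policy $\pi$.

The learner knows the target $e$ and features $\phi_h:\mathcal S_h\times\mathcal A\to\mathbb R^d$. It observes iid complete trajectories of an unknown Markov logger $b$. Let $\mu_h$ and $\nu_h$ be the laws of $X_h$ under $b$ and $e$, with state marginals $d_h^b$ and $d_h^e$. An estimator is *$(\varepsilon,\delta)$-accurate* on a class if, on every instance, $|\widehat J-J(e)|\le\varepsilon$ with probability at least $1-\delta$. Sample counts may not depend on the number of states.

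### 2.1 Deciding before or after the draw

A replacement policy draws $a\sim b_h(\cdot\mid s)$ and, with probability $\lambda_h(s,a)$, discards it for a fresh target draw. A switching policy is the special case

$$\rho_h(\cdot\mid s)=\lambda_h(s)e_h(\cdot\mid s)+(1-\lambda_h(s))b_h(\cdot\mid s).\tag{1}$$

We call $\lambda_h:\mathcal S_h\to[0,1]$ its *gate*.

**Assumption 1 (Switch realizability).** For every switching policy $\rho$ and stage $h$, there is $\theta_h^\rho$ with $q_h^\rho=\phi_h^\top\theta_h^\rho$ on $\mathcal S_h\times\mathcal A$.

**Assumption 2 (Target coverage).** A known $C\ge1$ satisfies $\nu_h\le C\mu_h$ at every stage.

An instance has *norm bounds* $(L_\phi,L_\theta)$ if its features and realizing parameters have Euclidean norms at most $L_\phi$ and $L_\theta$. Our benchmark is Corollary 3.2 of Anonymous (2026): if all *replacement* policies are realized with known norm bounds and Assumption 2 holds, then $\tilde O(CH^6d/\varepsilon^2)$ trajectories suffice. That count depends logarithmically on the norms.

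To see how the assumptions differ, take a last-stage state whose three actions pay $0$, $1/2$ and $1$. The logger is uniform and the target takes the middle action. Every gate gives this state value $1/2$, so Assumption 1 says little about the transitions leading to it. A replacement can change its value by discarding only the zero-reward draws. Replacement realizability therefore forces the probability of reaching this state to be linear in the preceding features.

### 2.2 Labels that need no logger probabilities

For a stage-$h$ function $f$ and a gate $\lambda$, define

$$f(s,e)=\sum_ae_h(a\mid s)f(s,a),\qquad f^\lambda(s,a)=\lambda(s)f(s,e)+(1-\lambda(s))f(s,a).$$

Jensen's inequality gives $(f^\lambda)^2\le(f^2)^\lambda$. Inside expectations and sample averages, a stage-$h$ function is evaluated at $X_h$, and values at stage $H+1$ are zero. The next logged action is a draw from $b$, so the policy (1) satisfies

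$$\mathbb E_b\big[R_h+(q_{h+1}^\rho)^{\lambda_{h+1}}\ \big|\ \text{history through }X_h\big]=q_h^\rho(X_h).\tag{2}$$

## 3 Estimator and guarantees

Split the data into two samples of $n$ trajectories, with averages $P_n$ and $P_n'$. Let $P$ denote expectation over a fresh logged trajectory. For $0<\varepsilon\le H$ and a sufficiently large universal constant $c_1\ge2$, set

$$\eta=\varepsilon/c_1,\qquad K=CH^2/\eta,\qquad\kappa=\eta/H^2.$$

The estimator first chooses gates, together with weights bounded by $K$. Let $\mathcal Q_h$ be the polynomials of degree at most two in $\phi_h$. Let $\Omega_h$ consist of all pairs $(s,a)$ whose state occurs at stage $h$ of the first sample, and put $\|f\|_h=\max_{\Omega_h}|f|$. Each $f\in\mathcal Q_h$ defines a gate $\ell_f$ by

$$U_f=\operatorname{clip}_{[0,2/\kappa]}(f),\qquad\ell_f(s)=\frac1{1+U_f(s,e)}.$$

Call this gate *cheap* if $P_n[\ell_fU_f]\le4/K$.

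**Lemma 3.1 (Balancing with a switch).** *Let $W$ be a function of the trajectory with $0\le W\le K$ and $P_nW\le2$. On every dataset, there are an average $w$ of functions $K\mathbf 1\{g>0\}$ with $g\in\mathcal Q_h$, and an average $\lambda$ of cheap gates, such that*

$$\big|P_n[Wf^\lambda]-P_n[wf]\big|\le2\kappa\|f\|_h\qquad\text{for all }f\in\mathcal Q_h.\tag{3}$$

*They can be computed in $\operatorname{poly}(n,d,|\mathcal A|,K,1/\kappa)$ arithmetic operations.*

**Algorithm 1: Balance, fit and correct**

1. Set $w_0=1$. For $h=1,\dots,H$, obtain $(w_h,\lambda_h)$ from Lemma 3.1 with $W=w_{h-1}$.
2. Set $\widehat q_{H+1}=0$. For $h=H,\dots,1$, minimize
$$P_n\big[w_h(f-R_h-\widehat q_{h+1}^{\,\lambda_{h+1}})^2\big]$$
to within $1/n$, over $f=\phi_h^\top\theta$ with $\|f\|_h\le H$. Set $\widehat q_h=\operatorname{clip}_{[-H,H]}(f)$.
3. Return $\widehat J=P_n'\Psi$, where
$$\Psi=\widehat q_1^{\,\lambda_1}+\sum_{h=1}^Hw_h\big(R_h+\widehat q_{h+1}^{\,\lambda_{h+1}}-\widehat q_h\big).$$

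Taking $f=1$ in (3) gives $P_nw_h\le1+2h\kappa\le2$, so the first step is always defined. That step uses no rewards.

**Theorem 3.2 (Evaluation under switch realizability).** *Under Assumptions 1 and 2, for $0<\varepsilon\le H$ and $0<\delta<1$, Algorithm 1 is $(\varepsilon,\delta)$-accurate with*

$$n=O\!\left(\frac{CH^4\log(4/\delta)}{\varepsilon^3}\right)+\tilde O\!\left(\frac{CH^5d^2}{\varepsilon^2}\right).$$

*The tilde hides logarithms of $C,H,d,1/\varepsilon,1/\delta$ only. The number of exact real-arithmetic operations is polynomial in $n$ and $|\mathcal A|$.*

**Theorem 3.3 (The third power is necessary).** *Consider instances satisfying Assumptions 1 and 2 with $d=3$, four actions, a deterministic target and norm bounds $(1,\sqrt3H)$. Suppose an estimator using $N$ trajectories is $(\varepsilon,\delta)$-accurate on this class, where $C\ge12$ and $\delta\le1/8$. The following hold with a universal $c>0$.*

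*(a) Put $\Lambda=3+\lceil\log_2(H^3/\varepsilon^2)\rceil$. If $\varepsilon\le H/96$ and $H\ge4\Lambda$, then*

$$N\ge c\,\frac{CH^4\log(1/\delta)}{\Lambda\,\varepsilon^3}.$$

*(b) For every fixed $H\ge8$ and all sufficiently small $\varepsilon$, $N\ge c\,\varepsilon^{-3+4/(H-3)}$.*

**Corollary 3.4 (Minimax count).** *If $d\ge3$, $C\ge12$, $\delta\le1/8$, $H\ge4\Lambda$ and $\varepsilon\le1/(Hd^2)$, then the minimax sample count under Assumptions 1 and 2 is $\tilde\Theta(CH^4/\varepsilon^3)$.*

In this range, the second term of Theorem 3.2 is at most the first, up to logarithms. Part (b) shows that the parametric rate fails even when horizon, dimension, coverage and norms are all fixed.

**Table 1: Sample counts, up to logarithms.** The first row uses all-policy coverage $C_{\rm all}$.

| Result | Policies realized | Access to $b$ | Count |
|---|---|---|---|
| Tkachuk et al. (2026) | All | Full | $C_{\rm all}^5H^7d^3/\varepsilon^2$ |
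| Anonymous (2026) | Replacements | None | $CH^6d/\varepsilon^2$ |
| Proposition 5.1 | Switches | Full | $CH^6d/\varepsilon^2$ |
| Theorem 3.2 | Switches | None | $CH^4/\varepsilon^3+CH^5d^2/\varepsilon^2$ |
| Theorem 3.3, Proposition 5.2 | Switches | None, or logged propensities | At least $CH^4/\varepsilon^3$ |

## 4 Why the exponent is three

This section explains the two arguments. Appendices A and B prove the upper bound, and Appendix C proves the lower bound.

### 4.1 Bounded weights at a small switching cost

Weights that carry feature moments along the target can grow at every stage. Keeping the logged action causes no such growth, since the incoming weight can simply be carried forward. The gate $\ell_f$ therefore defers to the logger where the target would push too much weight in direction $f$.

The form of the gate makes its cost observable. Since $1-\ell_f(s)=\ell_f(s)U_f(s,e)$, target coverage gives

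$$\mathbb E_{d_h^e}[1-\ell_f]=\mathbb E_{\nu_h}[\ell_fU_f]\le C\,P[\ell_fU_f].\tag{4}$$

Cheap gates thus divert $O(C/K)$ of the target's mass per stage, and change its return by $O(CH^2/K)$.

Balancing quadratic functions has two further effects. Squared regression errors pass between stages without amplification, and conditional variances telescope. The leading sampling error is consequently $H\sqrt{K/n}$. The best choice of $K$ makes both errors of order $(CH^4/n)^{1/3}$.

### 4.2 A rare action with a first-order effect

In the hard instances, the target takes a certain action with probability of order $\tau$, and the logger takes it with probability of order $\tau/C$. The action's mean payoff is shifted by $\pm\tau$. Each trajectory carries information of order $\tau^3/C$ about the sign.

Directly, this shift changes the return by only $\tau^2$. However, there are common states with the same features, where the logger mixes other actions so as to reproduce the shifted payoff. Switching has no effect at these states, so transitions into them need not be linear. We use this freedom to give the same shift to a branch that the target takes with constant probability. The return then changes by order $\tau$.

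The logger's mixture would reveal the sign, but an opposite preference at the rare states cancels it in the data. A learner that knows $b$ can separate the two kinds of state. A learner that sees only logged actions cannot.

## 5 What the assumptions allow

**Proposition 5.1 (A known logger restores the parametric rate).** *Under Assumptions 1 and 2 with known norm bounds, a learner that can evaluate $b_h(\cdot\mid s)$ needs only $\tilde O(CH^6d/\varepsilon^2)$ trajectories, with logarithmic norm dependence.*

**Proposition 5.2 (Logged propensities do not).** *With a larger action set, Theorem 3.3 remains true when every trajectory also records $b_h(A_h\mid S_h)$ at each stage.*

**Proposition 5.3 (Representation gap under full support).** *For every $m\ge1$, there is an instance with $H=2$, $C=3$ and a uniform logger in which one feature realizes all switching policies with unit norms. Realizing all replacement policies requires at least $3m$ features.*

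The proofs are in Appendix D.

## 6 Related work and discussion

**Trajectories and policy-value realizability.** The question, model and benchmark come from Anonymous (2026). Statewise deferral appears in the skipping constructions of Weisz et al. (2023) and Tkachuk et al. (2026). Zheng (2026) uses it for efficient policy optimization, together with constraints on sample predictions like those in our second step. These three works realize all policies. Our lower bound borrows planted state classes from Foster et al. (2022), and layers that conceal a hidden class from Jia et al. (2024). The additional device is a pair of logger distributions that cancel in the data while every switching policy remains realized.

**Balancing and stable regression.** Forward moment matching is used by Viviano and Bradic (2021) and by Li and Jiang (2026). The latter's guarantee depends on weight norms that may grow exponentially with the horizon. Kolter (2011) stabilizes temporal-difference learning by reweighting under a second-moment constraint. Van der Laan and Kallus (2026) stabilize fitted evaluation using estimated occupancy ratios. Lemma 3.1 shows that bounded balancing weights always exist once a cheap switch is allowed, without any model for those ratios. Its proof uses Blackwell's (1956) approachability argument. The final correction is the doubly robust form of Kallus and Uehara (2020), and the variance telescoping follows Azar et al. (2013).

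**Overlap and unknown propensities.** Deferring to the logger where data are scarce also underlies baseline bootstrapping (Laroche et al., 2019) and flip interventions (McClean et al., 2025). Slow rates are familiar when density ratios are unbounded (Khan & Tamer, 2010), whereas our lower bound holds with ratios at most twelve. Robins and Ritov (1997) show that known propensities can be essential when outcome regressions are unrestricted. Here the logger matters although the action values have three parameters per stage.

**Scope and further questions.** The lower bound is a worst case over large state spaces, with a logger that is not a function of the features. At fixed horizon $H\ge8$, we locate the exponent only between $3-4/(H-3)$ and $3$. We do not claim that the second term of Theorem 3.2 is sharp, or that the running time is practical. Some switching policies in the hard instances are uncovered, and the rate when all of them are covered remains open.

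## Reproducibility statement

The appendices prove all new claims. The external results used are the benchmark in Section 2.1, two empirical-process bounds stated in Appendix A.3, and textbook tools. The proofs have not been machine-checked.

## AI use statement

The results and text of this paper were produced by an AI system.

## A Balancing and concentration

### A.1 One direction at a time

**Lemma A.1.** *Under the hypotheses of Lemma 3.1, for every $f\in\mathcal Q_h$ one can compute a cheap gate $\ell$ with*

$$P_n[Wf^\ell]\le KP_n[f_+]+\kappa\|f\|_h.$$

*Proof.* If $\|f\|_h=0$, take $\ell=\ell_0=1$. Otherwise define

$$G(t)=KP_n\!\left[\frac{tf_+}{1+t\,f_+(\cdot,e)}\right]+\kappa t\|f\|_h,$$

where $f_+(\cdot,e)$ is the target average of $f_+=\max\{f,0\}$. Then $G(t)\le2G(t/2)$ and $G(t)\le(K+\kappa)t\|f\|_h$. Start from $t=2/(\kappa\|f\|_h)$, where $G\ge2$, and halve $t$ while $G(t/2)\ge2$. After $O(\log(K/\kappa))$ steps, $2\le G(t)<4$.

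Put $U=U_{tf}$ and $\ell=\ell_{tf}$. On $\Omega_h$ we have $U=tf_+$, so $G(t)=KP_n[\ell U]+\kappa t\|f\|_h$. The inequality $G(t)<4$ makes $\ell$ cheap. Using $\ell\,U(\cdot,e)\le1$, $P_nW\le2$ and $W\le K$, and then $G(t)\ge2$,

$$\begin{aligned}tP_n[Wf^\ell]&\le P_n[W\ell\,U(\cdot,e)]+P_n[W(1-\ell)U]\\&\le2+KP_n[U]-KP_n[\ell U]\\&\le KP_n[U]+\kappa t\|f\|_h.\end{aligned}$$

Divide by $t$. ∎

### A.2 Proof of Lemma 3.1

Choose a vector $\Phi$ of functions in $\mathcal Q_h$ whose restrictions form an orthonormal basis of $\mathcal Q_h|_{\Omega_h}$ under counting measure. Then $\|\Phi\|_2\le1$ on $\Omega_h$. Every $f\in\mathcal Q_h$ equals $v^\top\Phi$ there, for some $v$ with $\|v\|_2\le|\Omega_h|^{1/2}\|f\|_h$.

Start from $u_1=0$. In round $i$, put $f_i=u_i^\top\Phi$ and let $\ell^{(i)}$ be its gate from Lemma A.1. Choose $y_i\in\pm\Phi(\Omega_h)$ with $u_i^\top y_i=\|f_i\|_h$, and set

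$$z_i=P_n[W\Phi^{\ell^{(i)}}]-KP_n[\mathbf 1\{f_i>0\}\Phi]-\kappa y_i,\qquad u_{i+1}=u_i+z_i.$$

Lemma A.1 says $u_i^\top z_i\le0$. Also $\|z_i\|_2\le2+K+\kappa\le4K$. Hence $\|u_{T+1}\|_2\le4K\sqrt T$.

Take $T=\lceil16K^2|\Omega_h|/\kappa^2\rceil$. Let $w$ and $\lambda$ be the averages of $K\mathbf 1\{f_i>0\}$ and $\ell^{(i)}$ over these rounds. Then

$$P_n[Wf^\lambda]-P_n[wf]=\frac{v^\top u_{T+1}}T+\frac\kappa T\sum_{i=1}^Tv^\top y_i.$$

Both terms have magnitude at most $\kappa\|f\|_h$. Since $|\Omega_h|\le n|\mathcal A|$, the computation is polynomial. ∎

### A.3 Uniform deviations

We use two published bounds.

- **Maurer and Pontil (2009, Theorem 6).** Let $\mathcal G$ be a class of $[0,1]$-valued functions, and let $\mathcal N$ bound its sup-norm covering number at radius $1/n$ on any $2n$ points. For $n\ge16$, with probability at least $1-\delta'$, every $g\in\mathcal G$ satisfies $Pg-P_ng\le\sqrt{18V_n(g)x/n}+15x/(n-1)$. Here $V_n$ is the sample variance and $x=\log(10\mathcal N/\delta')$.
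- **Haussler (1992, Theorem 6).** A $[0,1]$-valued class of pseudo-dimension $v$ has $L_1(Q)$ covering number at most $2\big((2\mathrm e/r)\log(2\mathrm e/r)\big)^v$ at radius $r\le1$, for every probability measure $Q$.

For a sufficiently large universal $c_0$, put

$$\zeta=\frac{c_0}n\big[d^2\log(2nH/\kappa)+\log(4/\delta)\big],\qquad\beta=\sqrt{K\zeta}.$$

The count in Theorem 3.2 is chosen to ensure

$$H^3\beta^2\le\eta,\qquad KH^2\log(4/\delta)\le n\eta^2.\tag{5}$$

In particular, $\beta\le1/H$ and $\zeta/\kappa\le1/K$.

Let $\rho$ be the switching policy with the computed gates. Write $q_h=q_h^\rho$ and $\xi_h=R_h+q_{h+1}^{\lambda_{h+1}}-q_h$. Let $\mathcal F_h$ be the linear functions of $\phi_h$ clipped to $[-H,H]$. It contains $\widehat q_h$, and it contains $q_h$ by Assumption 1.

**Lemma A.2.** *With probability at least $1-\delta/2$ over the first sample, every cheap gate satisfies $P[\ell_fU_f]\le9/K$, and the following hold at all stages. For every $F\in\mathcal F_h-\mathcal F_h$ and $g=F^i$ with $i\in\{0,1,2\}$,*

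$$|(P_n-P)[w_hg]|\le\beta\sqrt{P_n[w_hg^2]}+\beta^2(2H)^i,\tag{6}$$

$$|(P_n-P)[w_{h-1}g^{\lambda_h}]|\le\beta\sqrt{P_n[w_{h-1}(g^2)^{\lambda_h}]}+\beta^2(2H)^i,\tag{7}$$

$$|(P_n-P)[w_hF\xi_h]|\le\beta H\sqrt{P_n[w_hF^2]}+2\beta^2H^2.\tag{8}$$

*Proof.* Let $\omega_h$ range over the indicators $\mathbf 1\{f>0\}$ with $f\in\mathcal Q_h$, set $\omega_0=1$, and let $\ell$ range over all gates $\ell_f$ of the relevant stage. Consider the data-independent classes

$$\ell_fU_f,\qquad\omega_hF^i,\qquad\omega_{h-1}(F^i)^\ell,\qquad\omega_hF\cdot(R_h+(f')^\ell-f'').$$

In the last class, $f'\in\mathcal F_{h+1}$ takes values in $[0,H-1]$ and $f''\in\mathcal F_h$ takes values in $[0,H]$, so the final factor has magnitude at most $H$. The four classes are bounded by $B=2/\kappa$, $(2H)^i$, $(2H)^i$ and $2H^2$, respectively.

Each member is built from a bounded number of components of the forms $\omega_h$, $U_f$ and elements of $\mathcal F_h$. Each component class is a monotone transform of a vector space, so its pseudo-dimension is at most $(d+1)^2$.

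Fix $2n$ trajectories. Let $Q$ put mass $1/(4n)$ on each observed stage-$h$ pair, and additional mass $e_h(a\mid S_h^j)/(4n)$ on each $(S_h^j,a)$. If two components have $L_1(Q)$ distance $r$, their absolute difference is at most $4nr$ at every observed pair. The same bound holds for its target average at every observed state. The displayed functions are Lipschitz in these differences, with constants polynomial in $H$ and $1/\kappa$. Haussler's bound therefore gives $\log\mathcal N=O(d^2\log(2nH/\kappa))$.

Apply the Maurer–Pontil bound to $(1\pm G/B)/2$, for $G$ in each of the $O(H)$ classes. With probability at least $1-\delta/2$, all members satisfy

$$|(P_n-P)G|\le\sqrt{\zeta P_nG^2}+B\zeta.$$

For a cheap gate, this and $\zeta/\kappa\le1/K$ give $P[\ell_fU_f]\le(4+\sqrt8+2)/K\le9/K$.

The functions in (6)–(8) are averages of $K$ times members of these classes, because they are separately affine in the weight and the gate. Average the last display, using $\omega^2=\omega$, $(g^\ell)^2\le(g^2)^\ell$ and concavity of the square root. For $w_0=1$, omit the factor $K$ and use $K\ge1$. ∎

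## B The error bound

We prove Theorem 3.2. Fix a first sample on which Lemma A.2 holds. All implicit constants below are universal and independent of $c_1$.

### B.1 Switching bias

Couple $e$ and $\rho$ until the first time a gate selects the logger. By (4) and Lemma A.2,

$$|J(e)-J(\rho)|\le H\sum_{h=1}^H\mathbb E_{d_h^e}[1-\lambda_h]\le9CH^2/K=9\eta.\tag{9}$$

### B.2 Regression errors do not amplify

Put $D_h=\widehat q_h-q_h$ and $a_h^2=P_n[w_hD_h^2]$, with $a_{H+1}=0$. On $\Omega_h$, the function $D_h$ is linear and bounded by $2H$. Thus (3) applies to its square:

$$P_n[w_{h-1}(D_h^2)^{\lambda_h}]\le a_h^2+8\eta.\tag{10}$$

Let $\bar q_h$ be the clipped version of an exact minimizer in step 2. Put $F=\bar q_h-q_h$ and $x^2=P_n[w_hF^2]$. The feasible set is convex and contains $q_h$, so first-order optimality gives

$$x^2\le P_n[w_hF\xi_h]+P_n\big[w_hF\,D_{h+1}^{\lambda_{h+1}}\big].$$

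By (2), $P[w_hF\xi_h]=0$. Apply (8) to the first term. Apply Cauchy–Schwarz, Jensen and (10) to the second. This yields

$$x^2\le x\Big(\beta H+\sqrt{a_{h+1}^2+8\eta}\Big)+2\beta^2H^2.$$

The optimization tolerance and first-order optimality also give $P_n[w_h(\widehat q_h-\bar q_h)^2]\le1/n\le\beta^2$. Hence $a_h\le\sqrt{a_{h+1}^2+8\eta}+4\beta H$. Backward induction gives $a_h\le\sqrt{8\eta j}+4j\beta H$ for $j=H+1-h$. By (5),

$$a_h\le7\sqrt{\eta H}.\tag{11}$$

Now use (6) and (7) with $g=D_h^2$, noting that $g^2\le4H^2g$. Together with (10) and (11), they give

$$P[w_hD_h^2]+P[w_{h-1}(D_h^2)^{\lambda_h}]=O(\eta H).\tag{12}$$

### B.3 Bias and variance of the correction

Put $\Gamma_h=w_{h-1}D_h^{\lambda_h}-w_hD_h$. Rearranging the definition of $\Psi$,

$$\Psi=q_1^{\lambda_1}+\sum_{h=1}^Hw_h\xi_h+\sum_{h=1}^H\Gamma_h.$$

The first term has mean $J(\rho)$. By (2), the terms $w_h\xi_h$ are martingale differences.

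Balance gives $|P_n\Gamma_h|\le4\kappa H$. Equations (6) and (7) with $g=D_h$ then imply

$$|P\Gamma_h|\le4\kappa H+O\big(\beta\sqrt{\eta H}+\beta^2H\big)=O(\eta/H).$$

Therefore $|P\Psi-J(\rho)|=O(\eta)$. Since the weights are at most $K$, (12) also gives $P\Gamma_h^2=O(K\eta H)$.

For the martingale, (2) and Jensen's inequality give

$$\mathbb E_b[\xi_h^2\mid X_h]\le2H+\mathbb E_b\big[(q_{h+1}^2)^{\lambda_{h+1}}\mid X_h\big]-q_h^2.$$

Multiplying by $w_h$ and summing,

$$\sum_hP[w_h\xi_h^2]\le2H\sum_hPw_h+\sum_{h=2}^H\Big(P[w_{h-1}(q_h^2)^{\lambda_h}]-P[w_hq_h^2]\Big).$$

Equation (6) with $g=1$ gives $Pw_h=O(1)$. By (3), (6) and (7), each difference in the last sum is at most $2\kappa H^2+O(\beta H^2)=O(H)$. Thus the martingale has variance $\sum_hP[w_h^2\xi_h^2]=O(KH^2)$.

### B.4 Conclusion

By Minkowski's inequality, $\Psi$ has standard deviation $O(H\sqrt K+H\sqrt{K\eta H})$. Also $|\Psi|\le4KH^2$. Bernstein's inequality on the second sample, together with (5), gives

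$$|\widehat J-P\Psi|=O\big(\eta+\beta H\sqrt{\eta H}+\beta^2H^2\big)=O(\eta)$$

with probability at least $1-\delta/2$. Adding the two bias bounds gives $|\widehat J-J(e)|=O(\eta)$, which is at most $\varepsilon$ for large enough $c_1$.

It remains to bound the cost of the regressions. In orthonormal coordinates for the linear functions on $\Omega_h$, the feasible set contains the ball of radius $H$ and lies in the ball of radius $H|\Omega_h|^{1/2}$. The ellipsoid method therefore reaches tolerance $1/n$ in polynomially many operations. ∎

## C The lower bound

**Lemma C.1.** *Let $M,k,B\ge1$ be integers, and let $m,\tau\in(0,1]$ and $p\in(0,1/2]$ satisfy $p^{k-1}\le\tau^2/(4M)$. Put $H=1+M(k+2)+B$. On the class of Theorem 3.3 with coverage $\max\{2,6m/p\}$, any $(\varepsilon,\delta)$-accurate estimator with $\varepsilon\le mB\tau/48$ needs*

$$N\ge\frac M{p\tau^3}\log\frac1{4\delta}.$$

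### C.1 Construction

The instances are indexed by a sign $\sigma\in\{\pm1\}$ and by hidden partitions. Set

$$\gamma=\frac1{2M},\qquad\alpha=\frac{\gamma\tau}{\gamma\tau+4(1-p)}\le\frac{\gamma\tau}2.$$

For $y\in[-1,1]$, define a law on the outcomes (win, lose, go) by

$$Q(y)=\Big(\gamma\frac{1+y}2,\ \gamma\frac{1-y}2,\ 1-\gamma\Big).$$

It is affine in $y$. The actions are $\mathsf t,\mathsf{win},\mathsf{lose},\mathsf{go}$, and the target always plays $\mathsf t$.

The root is followed by $M$ blocks and then $B$ payoff stages. A block consists of $k$ mixing layers, one fork layer and one decision layer. Every layer after the root has absorbing states Win and Lose. Win pays one at each payoff stage, and all other rewards are zero. Decision layers also have a state Go.

Each layer of a block has $2I$ further states, which share a public label. A hidden partition divides them into two classes of size $I$. The classes are called T and O in mixing and fork layers, and Fair and Skew in decision layers. A transition to a class selects one of its states uniformly.

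- **Root.** Action $\mathsf t$ leads to class T of the first block with probability $m$, and otherwise to Lose. The other actions lead to that class surely. The logger plays $\mathsf t$ and $\mathsf{go}$ equally often.
- **Mixing.** Action $\mathsf t$ preserves the class, and the other actions redraw it uniformly. The logger plays $\mathsf t$ with probability $p$, and $\mathsf{go}$ otherwise.
- **Fork.** Actions have no effect. Both classes move to Skew with probability $\alpha$. Otherwise, T moves to (Win, Lose, Go) according to $Q(\sigma\tau/4)$, while O tosses a fair coin between moving to Fair and moving according to $Q(-\sigma\tau/2)$.
- **Decision.** In both classes, action $\mathsf t$ draws an outcome from $Q(\sigma\tau)$, and each other action produces the outcome it names. Outcomes win and lose lead to Win and Lose. Outcome go, like every action at Go, leads to class T of the next block, or to Lose after the last block.

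At Fair, the logger draws from $(\mathsf{win},\mathsf{lose},\mathsf{go})$ according to $Q(\sigma\tau)$. At Skew, it plays $\mathsf t$ with probability $p$. Otherwise it plays $\mathsf{lose}$ if $\sigma=1$ and $\mathsf{win}$ if $\sigma=-1$. At fork states, Win, Lose and Go, it plays $\mathsf t$.

The features depend on neither the sign nor the partitions:

| Pair | Feature |
|---|---|
| Any action at Win, or $\mathsf{win}$ at Fair or Skew | $(1,0,0)$ |
| Any action at Lose, or $\mathsf{lose}$ at Fair or Skew | $(0,0,0)$ |
| $\mathsf t$ at Fair or Skew | $(0,0,1)$ |
| $\mathsf t$ at the root | $(0,m,0)$ |
| Every other pair | $(0,1,0)$ |

### C.2 Realizability, coverage and returns

**Realizability.** Fix any switching policy, whose gates may vary within classes. Payoff stages are realized by the first coordinate. Consider a block, and let $V$ be the expected value following outcome go. Let $z(y)$ be the mean of the values $(B,0,V)$ under $Q(y)$. The decision layer is realized by $(B,V,z(\sigma\tau))$.

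At a Fair state, the logger and target induce the same outcome law. Its value is therefore $z(\sigma\tau)$ under every gate. Let $\bar v$ be the average value of the Skew states. The fork action values in classes T and O are, respectively,

$$\alpha\bar v+(1-\alpha)z(\sigma\tau/4)\quad\text{and}\quad\alpha\bar v+(1-\alpha)\frac{z(\sigma\tau)+z(-\sigma\tau/2)}2.$$

These are equal because $z$ is affine. Call the common value $V'$. Then $(B,V',0)$ realizes the fork and all mixing layers of the block. For the first block it also realizes the root. All parameter coordinates lie in $[0,H]$, which gives Assumption 1 and the norm bounds.

**Coverage.** The target passes from one block to the next with probability $1-\gamma$. The logger does so with probability at least $(1-\alpha)(1-\gamma)$. Since $M\alpha\le1/4$, their ratio of probabilities of entering any block is at most $2m(1-\alpha)^{-M}\le3m$.

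Within a block, the target stays in T through the fork, and the logger is in T with conditional probability at least $1/2$. The occupancy ratios are thus at most $6m/p$ at mixing pairs, $6m$ at fork pairs and $3m/p$ at Skew pairs. The target never visits Fair, and the root ratio is two. At Win, Lose and Go, both policies play $\mathsf t$, so the ratio is at most the largest ratio of the preceding stage. Coverage is therefore at most $\max\{2,6m/p\}$.

**Returns.** For every choice of partitions,

$$J_\sigma(e)=mB\sum_{i=0}^{M-1}(1-\gamma)^i\,\frac\gamma2\Big[1+\sigma\tau\Big(\alpha+\frac{1-\alpha}4\Big)\Big].$$

Since $(1-\gamma)^i\ge1/2$, we obtain $J_+(e)-J_-(e)\ge mB\tau/16\ge3\varepsilon$.

### C.3 Information in the data

**State names carry no information in the limit.** Draw the partitions independently and uniformly. Condition on all classes, actions and rewards in the dataset. In each layer, the visited states among the $2I$ are distinct except with probability at most $N^2/I$. By symmetry, they are then uniform over tuples of distinct states. Independent uniform states have the same two properties.

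The data are therefore within total variation $HN^2/I$ of a dataset containing public labels, actions, rewards and independent uniform names. Letting $I\to\infty$, it suffices to consider tests based on labels and actions, which determine the rewards.

**One block.** Write $\mathsf h^2(\mathsf P,\mathsf P')=1-\sum\sqrt{\mathsf P\mathsf P'}$, which is at most the total variation distance. The law of the mixing actions does not depend on $\sigma$. With probability $p^k$ they all equal $\mathsf t$, and the fork class is T. The two conditional laws of the rest of the block then differ in total variation by at most $\alpha+\gamma\tau/4\le\gamma\tau$.

After any other sequence of mixing actions, the fork class is uniform. The direct moves to (Win, Lose, Go) have probabilities

$$(1-\alpha)\Big[\tfrac12Q(\sigma\tau/4)+\tfrac14Q(-\sigma\tau/2)\Big]=\tfrac34(1-\alpha)Q(0).$$

Fair is reached with probability $(1-\alpha)/4$ and Skew with probability $\alpha$. At their shared label, the probabilities of $\mathsf t$, of $\mathsf{go}$, and of $\{\mathsf{win},\mathsf{lose}\}$ do not depend on $\sigma$. The probability of $\mathsf{win}$ minus that of $\mathsf{lose}$ is

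$$\sigma\big[(1-\alpha)\gamma\tau/4-\alpha(1-p)\big]=0,$$

by the choice of $\alpha$.

Only the outcome following action $\mathsf t$ can now depend on $\sigma$. That action occurs with probability $\alpha p$, and

$$\mathsf h^2(Q(\tau),Q(-\tau))=\gamma\big(1-\sqrt{1-\tau^2}\big)\le\gamma\tau^2.$$

Using $p^{k-1}\le\gamma\tau^2/2$ and $\alpha\le\gamma\tau/2$, the two laws of a block satisfy

$$\mathsf h^2\le\gamma\tau p^k+\alpha p\gamma\tau^2\le\gamma^2p\tau^3.$$

**All blocks.** Every block begins in class T. The labelled data can therefore be generated from $NM$ independent blocks and randomness independent of $\sigma$, discarding blocks after absorption. The Hellinger affinity of the two data laws is at least

$$(1-\gamma^2p\tau^3)^{NM}\ge\exp(-2NM\gamma^2p\tau^3).$$

The two error probabilities of any test sum to at least half the squared affinity. An accurate estimator yields a test with both errors at most $\delta$. Hence $2\delta\ge\frac12\exp(-Np\tau^3/M)$, which proves Lemma C.1. ∎

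### C.4 Proof of Theorem 3.3

For part (a), take

$$m=1,\quad p=6/C,\quad k=\Lambda-2,\quad M=\lfloor H/(4\Lambda)\rfloor,\quad B=H-1-M\Lambda,\quad\tau=48\varepsilon/B.$$

Then $M\ge H/(8\Lambda)$, $B\ge H/2$ and $\tau\le96\varepsilon/H\le1$. Also $p^{k-1}\le\varepsilon^2/H^3\le\tau^2/(4M)$. Lemma C.1 gives

$$N\ge\frac H{8\Lambda}\cdot\frac C6\cdot\Big(\frac H{96\varepsilon}\Big)^3\log\frac1{4\delta}.$$

For $\delta\le1/8$, the last logarithm is at least $\frac13\log(1/\delta)$.

For part (b), take $M=B=1$, $k=H-4$, $p=\varepsilon^{2/(H-3)}$, $m=2p$ and $\tau=24\varepsilon/p$. For small $\varepsilon$ we have $p\le1/2$ and $\tau\le1$. Coverage is at most twelve, and $p^{k-1}=\varepsilon^2/p^2\le\tau^2/4$. Lemma C.1 gives $N\ge p^2(24\varepsilon)^{-3}\log2$. ∎

## D Logger information and representation

### D.1 Proof of Proposition 5.1

We reduce to the benchmark of Section 2.1. At each state define

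$$c(s)=\min_{a:\,e(a\mid s)>0}\frac{b(a\mid s)}{e(a\mid s)}\in[0,1].$$

Write $b=ce+(1-c)r$ for a policy $r$, taking $r=e$ where $c=1$.

Build an auxiliary MDP with horizon $2H$ and actions $0,1$. At $s$, action $1$ moves to an intermediate state $(s,a)$ with $a\sim e$, and action $0$ does so with $a\sim r$. Both pay zero. At $(s,a)$, either action produces the original reward and transition. The auxiliary target always plays $1$. The auxiliary logger plays $1$ with probability $c(s)$ at $s$, and surely at intermediate states.

A learner knowing $b$ can simulate auxiliary trajectories. Given a logged pair $(s,a)$, it reports action $1$ at $s$ with probability $c(s)e(a\mid s)/b(a\mid s)$.

An auxiliary replacement policy plays $1$ at $s$ with probability $c+(1-c)\lambda$, for some $\lambda(s)\in[0,1]$. It therefore induces the switching policy $\lambda e+(1-\lambda)b$. Its values are realized with unchanged norm bounds by using $\phi(s,a)$ at intermediate states, and the $e$- and $r$-averages of $\phi(s,\cdot)$ for the two actions at $s$.

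Coverage at intermediate states is Assumption 2. Applying that assumption to an action attaining $c(s)$ gives $d_h^e(s)\le Cd_h^b(s)c(s)$, which is coverage at $(s,1)$. The auxiliary target has return $J(e)$, so the benchmark gives the claim. ∎

### D.2 Proof of Proposition 5.2

In Appendix C.4, we may take $p$ and $\tau$ rational at the cost of constant factors. Round $C$ down to an integer in part (a), round $p$ down in part (b), and then round $\tau$ up within $(0,1]$.

Let $D$ be a common denominator of the logger's probabilities of $\mathsf{win}$ and $\mathsf{lose}$. Replace each of these actions by $D$ copies with the same features and effects. Independently at each Fair or Skew state, implement an action of probability $j/D$ by a uniformly chosen set of $j$ copies, each played with probability $1/D$. Realizability, coverage and returns are unchanged.

At Fair and Skew states, the recorded propensity is $1/D$ for a copy, $p$ for $\mathsf t$, and $1-\gamma$ for $\mathsf{go}$. Elsewhere it is also determined by the public label and the action. When no Fair or Skew state repeats, the observed copy indices are independent and uniform. The limiting experiment in Appendix C.3 therefore gains only independent noise. ∎

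### D.3 Proof of Proposition 5.3

Use $3m$ actions. Root action $i$ pays zero and leads to state $x_i$. At every $x_i$, one third of the actions pay $0$, one third pay $1/2$, and one third pay $1$. The logger is uniform everywhere. The target is uniform at the root, and afterward uniform on the actions paying $1/2$. Thus $C=3$.

Every switching policy has $q_1\equiv1/2$ and $q_2$ equal to the reward. These functions serve as a single feature with parameter one.

Now replace only the zero-reward draws at $x_i$. Relative to the logger, this raises the value of root action $i$ by $1/6$ and leaves the other root values unchanged. The $3m$ resulting differences are linearly independent, and each must lie in the span of any features realizing all replacements. ∎
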